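# A short proof of the identification theorem for noisy Boolean networks

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Akutsu, Miyano and Kuhara (2000) proved that their algorithm BOOL-2 identifies a Boolean network of $n$ nodes and bounded indegree from $O(\log n)$ uniformly random expression patterns if the noise is sufficiently small. Their proof separates three kinds of error and sums error probabilities over all candidate Boolean functions.

**Results:** A shorter, self-contained proof is given. It examines the cells of small contingency tables in place of Boolean functions, and it uses Markov's inequality once. Suppose that the indegree is at most $K$, the INPUT/OUTPUT pairs are independent, the INPUT patterns are uniform, and each OUTPUT value is wrong with probability at most $p<\theta$, where $\theta=2^{-(2K+1)}$ is the threshold of BOOL-2. Then BOOL-2 fails on $m$ pairs with probability at most $5n^{K+1}\exp(-(\theta-p)^2m/(4\theta))$. This implies the original theorem, which assumes $p<\theta/(2e)$, with an absolute constant in the $O$ notation.

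## Introduction

The Boolean network is a basic model for the inference of gene regulation from expression data. Liang *et al.* (1998) gave an inference algorithm for it. Akutsu *et al.* (1999) showed that $O(\log n)$ random noiseless patterns suffice when the indegree is at most a constant $K$. Their argument is a covering argument: the network is determined once every assignment to every $2K$ nodes has appeared.

Akutsu *et al.* (2000) extended the result to noisy data by a different method. They estimated separately the probabilities that the correct function is discarded, that an incorrect function differs from it on too few patterns, and that the noise conceals too many of these differences. Chernoff bounds were applied to these cases, and a sum was taken over as many as $2^{2^K}n^K$ functions.

The simplest alternative known to us is the standard argument for a finite class of hypotheses, in the manner of Angluin and Laird (1988). It applies a Chernoff bound directly to the number of mismatches of each function. It still sums over all functions, and so it leaves an additive term of order $2^{3K}$ in the number of patterns, as the original proof does. This term is harmless for fixed $K$. It can be removed by a further lemma on the distance between functions, which follows from the minimum distance of Reed–Muller codes (MacWilliams and Sloane, 1977).

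In this paper, we show that neither the sum over functions nor the distance lemma is needed. Tabulate the data by the INPUT values of $K$ nodes and the OUTPUT value of one node. Every incorrect function is contradicted by an entire cell of such a table, and that cell has probability at least $2\theta-p$. The noise has probability at most $p$. The threshold $\theta$ is the midpoint of these two numbers, so one calculation treats both.

The ingredients are not new. The choice of cells adapts the covering idea of Akutsu *et al.* (1999). The same tables were used by Lähdesmäki *et al.* (2003) and Arpe and Mossel (2008) to compute best-fitting functions. The calculation is the exponential moment method (Chernoff, 1952), written out in full. Our contribution is to combine them into a proof for BOOL-2 that relies on no earlier theorem about Boolean networks.

We first recall the model, the algorithm and the original theorem. We then state our bound and discuss what has been simplified. The complete proofs are in the Appendix.

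## Identification of noisy Boolean networks

### Model and algorithm

Let $V=\{v_1,\ldots,v_n\}$ be the set of nodes, where $n\ge2$ and $1\le K\le n$. An *expression pattern* is a map from $V$ to $\{0,1\}$, and $y|_T$ denotes the restriction of a pattern $y$ to $T\subseteq V$. A *candidate* is a Boolean function $g$ of patterns such that $g(y)$ is determined by $y|_T$ for some set $T$ of $K$ nodes. A Boolean network of indegree at most $K$ assigns a candidate $f_i$ to each node $v_i$. We write $\log$ for the logarithm to base 2 and $\ln$ for the natural logarithm.

The data are independent INPUT/OUTPUT pairs of patterns $(I_1,O_1),\ldots,(I_m,O_m)$. Each $I_j$ is uniformly distributed, and

$$\mathrm{Prob}\bigl(O_j(v_i)\ne f_i(I_j)\bigr)\le p\qquad\text{for all } i \text{ and } j.$$

Independence of the pairs is also used in the original proof, through the Chernoff bounds. Within a pair, the noise may depend on the INPUT pattern and may be correlated between nodes.

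A *mismatch* of $g$ at $v_i$ is an index $j$ with $O_j(v_i)\ne g(I_j)$. With the threshold

$$\theta=\frac1{2^{2K+1}}$$

of Akutsu *et al.* (2000), BOOL-2 can be written as follows.

> **for** each node $v_i$ **do**
>
> &emsp; $L_i\leftarrow$ the set of candidates with fewer than $\theta m$ mismatches at $v_i$;
>
> &emsp; **if** $|L_i|=1$ **then** assign its element to $v_i$ **else** report failure.

The network is *identified* if $L_i=\{f_i\}$ for all $i$. Different descriptions of the same function count as one candidate. This convention is implicit in the original analysis, and it is necessary because a function with fewer than $K$ inputs can be padded with unused inputs in several ways.

The theorem to be proved is the following.

**THEOREM 1** (Akutsu *et al.*, 2000, Theorem 2). *Let $\alpha>1$ and $p<1/(e\cdot2^{2K+2})$. In the above model,*

$$O\left(2^{2K}(\alpha+K+1)\left(1+\frac{1}{\log\frac1p-\log e-(2K+2)}\right)\log n\right)$$

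*pairs suffice for BOOL-2 to identify the network with probability at least $1-n^{-\alpha}$.*

### Cells and the number of patterns

Fix a node $v_i$. For a set $T$ of $K$ nodes and a pattern $y$, define the *cell*

$$C(T,y)=\{(I,O)\;:\;I|_T=y|_T\ \text{ and }\ O(v_i)=f_i(y)\}.$$

Thus the cells are those entries of the table of $I|_T$ against $O(v_i)$ that can occur without noise. For example, let $K=1$, $f_i(y)=y(v_1)$ and $T=\{v_2\}$. All four entries are cells, and without noise each has probability $1/4=2\theta$. Any function of $v_2$ alone is contradicted by two of them.

Counting the pairs in each cell gives the following bound (the proof is in the Appendix).

**THEOREM 2.** *In the above model, let $0\le p<\theta$ and $\varepsilon=1-p/\theta$. Then BOOL-2 fails to identify the network with probability at most*

$$5\,n^{K+1}\,e^{-\varepsilon^2\theta m/4}.$$

*For any $\alpha>1$, this is at most $n^{-\alpha}$ if $m\ge12\,\varepsilon^{-2}\,2^{2K}(\alpha+K+1)\log n$.*

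Under the assumption of Theorem 1, it follows that $19\cdot2^{2K}(\alpha+K+1)\log n$ pairs suffice. The factor depending on $p$ in Theorem 1 can therefore be omitted.

The condition $p<\theta$ cannot be weakened for this threshold. If the value of one node is flipped with probability exactly $\theta$ in each pair, the number of mismatches of its correct function is binomial with mean $\theta m$. By the central limit theorem, that function is discarded with probability tending to $1/2$ as $m\to\infty$.

## Discussion

We have given a proof of the identification theorem that is simpler than the earlier arguments in the following respects.

1. Incorrect functions are never counted, and no probability is estimated for an individual incorrect function. They appear only in one deterministic observation. The $2^{2^K}$ truth tables on a set of $K$ nodes are replaced by at most $2^{K+1}$ cells, so the constant is independent of $K$ without a distance lemma.
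2. No tail bound is quoted. One calculation, with a change of sign, replaces the three cases of the original proof and the separate upper and lower Chernoff bounds of the standard argument.
3. The only equation to be solved for $m$ has a single exponential term, and the hypothesis on the noise is simply $p<\theta$.

The wider range of $p$ is a by-product, and the standard argument can also reach it. Akutsu *et al.* (2000) expected their conclusion to hold for larger $p$, and Theorem 2 gives the exact range for the threshold used in their analysis. It does not cover the larger thresholds used in their experiments. Like the original theorem, it also does not cover dependent patterns taken from a single time series.

## Appendix

### Proof of Theorem 2

Fix a node $v_i$, write $f=f_i$, and let $N=\{(I,O):O(v_i)\ne f(I)\}$ be the set of noisy pairs. For a set $A$ of pairs, let $M(A)$ be the number of indices $j$ with $(I_j,O_j)\in A$. Call $N$ *bad* if $M(N)\ge\theta m$, and call a cell $C$ *bad* if $M(C)<\theta m$.

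*If none of these sets is bad, then $L_i=\{f\}$.* The function $f$ has $M(N)<\theta m$ mismatches, so it is kept. Let $g\ne f$ be a candidate determined by the $K$ nodes of $T$, and choose $y$ with $g(y)\ne f(y)$. Every pair in $C(T,y)$ satisfies $g(I)=g(y)\ne f(y)=O(v_i)$. Hence $g$ has at least $\theta m$ mismatches and is discarded.

*The threshold separates the noise from the cells.* Let $S$ be a set of $K$ nodes that determines $f$. The pattern $I_j$ agrees with $y$ on $S\cup T$ with probability at least $2^{-2K}=2\theta$. In that event $f(I_j)=f(y)$, so the pair lies in $C(T,y)$ or in $N$. Therefore

$$\begin{aligned}
\mathrm{Prob}\bigl((I_j,O_j)\in N\bigr)&\le p=\theta-\varepsilon\theta,\\
\mathrm{Prob}\bigl((I_j,O_j)\in C(T,y)\bigr)&\ge2\theta-p=\theta+\varepsilon\theta.
\end{aligned}\tag{1}$$

*Each set is rarely bad.* Let $A$ be $N$ or a cell, and put $q_j=\mathrm{Prob}((I_j,O_j)\in A)$. Take $s=\varepsilon/2$ for $N$ and $s=-\varepsilon/2$ for a cell. In both cases (1) gives $s(q_j-\theta)\le-2s^2\theta$, and $(1+s)^{M(A)-\theta m}\ge1$ whenever $A$ is bad. By Markov's inequality and independence,

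$$\mathrm{Prob}(A\text{ is bad})\le \mathrm{E}\left[(1+s)^{M(A)-\theta m}\right]
=\prod_{j=1}^m\frac{1+sq_j}{(1+s)^{\theta}}
\le\prod_{j=1}^m e^{s(q_j-\theta)+s^2\theta}
\le e^{-\varepsilon^2\theta m/4}.$$

Here we used $1+x\le e^x$ and $\ln(1+s)\ge s-s^2$. The latter holds for $s\ge-1/2$, since the difference of its two sides vanishes at $0$ and has derivative $s(1+2s)/(1+s)$.

A cell is determined by $T$, $y|_T$ and the bit $f(y)$. Since $K!\ge2^{K-1}$, there are at most $\binom nK2^{K+1}\le4n^K$ cells for each node. Summing over all $n$ nodes gives at most $n(1+4n^K)\le5n^{K+1}$ sets, which proves the bound on the probability of failure.

Finally, $12\log n\ge16\ln n$, so the stated condition on $m$ gives $\varepsilon^2\theta m/4\ge2(\alpha+K+1)\ln n$. The bound is then at most $n^{-\alpha}\cdot5/n^{\alpha+K+1}$. This is at most $n^{-\alpha}$ because $n^{\alpha+K+1}\ge8$. ∎

### Proof of Theorem 1

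The assumption is $p<\theta/(2e)$. Hence $\varepsilon>4/5$ and $12\varepsilon^{-2}<19$. By Theorem 2, any $m\ge19\cdot2^{2K}(\alpha+K+1)\log n$ suffices. The assumption also makes $\log\frac1p-\log e-(2K+2)$ positive, so the additional factor in Theorem 1 is at least 1. ∎
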